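# Gaussian Approximation over Sparsely Convex Sets: A Short Proof under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chan (2024) justify their change point tests for matrix time series by a Gaussian approximation theorem for sums of $\alpha$-mixing vectors over sparsely convex sets. We give a short proof of this theorem that assumes no high-dimensional central limit theorem. A net of sparse directions and a separating hyperplane reduce the problem to orthants. For orthants, adding a linear term to Lindeberg's interpolation expresses the error exactly through covariances between the past and the future, so that no blocking is needed. The proof also improves the rate from $N^{-1/9}$ to $N^{-1/8}$, removes the growth condition on the dimension and sparsity, and yields the companion bootstrap bound.

## 1. Introduction

A shift in the mean of a matrix time series often affects only a few rows or columns. Zhang and Chan (2024) detect such shifts by maximizing the Euclidean norms of the rows or columns of the CUSUM matrices. The acceptance region of such a test is an intersection of many convex sets, each involving at most $s$ coordinates. Calibrating the test therefore calls for a Gaussian approximation over these *sparsely convex* sets that allows temporal dependence and growing $s$. This is their Theorem 1, on which their size and power analysis is built, and it is the theorem reproved here.

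For independent data, Chernozhukov et al. (2013, 2017a) developed Gaussian approximation for maxima, rectangles and sparsely convex sets. Versions for time series include those of Zhang and Wu (2017) under physical dependence and Chang et al. (2024) under $\alpha$-mixing. Zhang and Chan sharpened the dependence on $s$ in the latter work. Optimal rates over rectangles have recently been obtained for independent vectors (Chernozhukov et al., 2026, He and Cheng, 2026) and for stationary processes under physical dependence (Jirak et al., 2026). These results do not cover general $\alpha$-mixing sequences.

The existing route has a geometric part and a probabilistic part, and we replace both. The geometric part, an approximation by polytopes through polar duality, becomes one application of the separation theorem. The probabilistic part, the theory of Chang et al. (2024), becomes an identity proved by differentiation and then estimated with the covariance inequality for mixing variables.

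Several ideas are borrowed. Lindeberg's method for strongly mixing sequences was developed by Rio (1997), and Neumann (2013) used it with a dependent Gaussian comparison sequence. Our linear term is a corrector of the kind used in martingale approximation (Gordin, 1969) and in the perturbed test function method (Kushner, 1984). The smooth indicator and the majorants of its derivatives come from Chernozhukov et al. (2013, 2017a). Approximating convex sets through nets is classical (Dudley, 1974). What we add is the corrected interpolation of Lemma 3 and the short argument it makes possible.

Section 2 states the results and compares the proofs, and Section 3 discusses their scope. Complete proofs follow in the Supplementary Material.

## 2. Gaussian and bootstrap approximations

### 2.1. The approximation problem

Let $z_1,\dots,z_N\in\mathbb R^p$, $N\ge2$, be centered random vectors, not necessarily stationary. Put
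$$
S_N^z=N^{-1/2}\sum_{i=1}^Nz_i,\qquad \Xi=\operatorname{Cov}(S_N^z),\qquad G\sim\mathcal N(0,\Xi).
$$
Given the data, the Gaussian multiplier bootstrap sum $S_N^{ez}$ has law $\mathcal N(0,\widehat\Xi_N)$, where $\widehat\Xi_N$ is a kernel estimator of $\Xi$. We use no other property of it.

Fix a collection $\mathcal I$ of subsets of $\{1,\dots,p\}$, each with at most $s$ elements.

**Definition 1 (Generalized sparsely convex sets).** The class $\mathcal A=\mathcal A_{\rm sp}(s,\mathcal I)$ consists of the Borel sets $A=\bigcap_{q=1}^QA_q$ in which each $A_q\subset\mathbb R^p$ is convex and membership in $A_q$ is determined by the coordinates in some $J_q\in\mathcal I$.

The two approximation errors are
$$
\rho_N(\mathcal A)=\sup_{A\in\mathcal A}|\mathbb P(S_N^z\in A)-\mathbb P(G\in A)|,\qquad
\rho_N^B(\mathcal A)=\sup_{A\in\mathcal A}|\mathbb P(S_N^{ez}\in A\mid z)-\mathbb P(G\in A)|.
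$$

### 2.2. Approximation bounds for sparsely convex sets

Let $\alpha(k)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over all $n$, $E\in\sigma(z_i:i\le n)$ and $F\in\sigma(z_i:i\ge n+k)$. The following conditions are those of Zhang and Chan, with positive constants $K_1,K_2,\gamma,b$ and with $B_N\ge1$.

- **(Mixing)** $\alpha(k)\le K_1\exp(-K_2k^\gamma)$ for $k\ge1$.
- **(Subexp)** $\mathbb E\exp(|z_{ij}|/B_N)\le2$ for all $i,j$.
- **(Moment)** $v^\top\Xi v\ge b^2$ for every Euclidean unit vector $v$ with $\operatorname{supp}(v)\in\mathcal I$.

Constants $C$, and those implicit in $\lesssim$, depend only on $K_1,K_2,\gamma,b$, and in Corollary 1 also on $\tau$.

**Theorem 1.** *Under (Mixing), (Subexp) and (Moment),*
$$
\rho_N(\mathcal A)\lesssim\left[\frac{B_N^6\,s^3\{s\log(pN)\}^{7+2/\gamma}}{N}\right]^{1/8}.
$$

**Theorem 2.** *Under (Moment), with $\Delta_N=\|\widehat\Xi_N-\Xi\|_{\max}$,*
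$$
\rho_N^B(\mathcal A)\lesssim s\Delta_N^{1/3}\{\log(pN)\}^{2/3}+\{s\log(pN)\}^{1/2}N^{-1}.
$$

These imply Theorems 1 and 2 of Zhang and Chan at full strength.

**Corollary 1.** *If the three conditions hold and $p\ge N^\tau$ for a constant $\tau>0$, then*
$$
\rho_N(\mathcal A)\lesssim
\frac{B_N^{2/3}s^{(1+4\gamma)/(3\gamma)}(\log p)^{(1+2\gamma)/(3\gamma)}}{N^{1/9}}
+\frac{B_Ns^{13/6}(\log p)^{7/6}}{N^{1/9}},\tag{2.1}
$$
$$
\rho_N^B(\mathcal A)\lesssim s\Delta_N^{1/3}(\log p)^{2/3}+\{B_N+(s\log p)^{1/2}\}N^{-1}.\tag{2.2}
$$

**Remark 1 (Comparison of the bounds).** Zhang and Chan obtain (2.1) under the further condition $(s\log p)^{3-\gamma}=o(N^{\gamma/3})$, which is not needed here. When $p\ge N^\tau$, the bound in Theorem 1 is at most a constant times the right side of (2.1) raised to the power $9/8$.

**Remark 2 (Comparison of the proofs).** The earlier route passes from rectangles to sets well approximated by polytopes, and from these to sparsely convex sets. The rectangle theorem of Chang et al. (2024) uses large and small blocks, so the discarded observations and the resulting change of covariance must both be controlled. The last passage, in the scheme of Chernozhukov et al. (2017a), needs a separate argument for sets that contain no small ball. Zhang and Chan improve the polytope construction within this route. Our account of their argument follows their Remark 4; we have not consulted their supplement.

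The proof below treats thin and thick sets together. It discards no observations, and its interpolation starts at the exact Gaussian target. Theorem 1 therefore needs no exponential inequality for mixing sums, no comparison of Gaussian laws, and no recursive inequality for the approximation error.

## 3. Discussion

The linear correction has a simple role. Replacing the future of a dependent sum by an independent Gaussian vector loses the covariance between past and future. The correction restores it exactly, so the interpolation is constant for quadratic test functions. Each remaining use of mixing separates a past from a future, which is precisely what $\alpha(k)$ measures.

We do not claim that the exponent $1/8$ is optimal. We also do not repeat the applications to size and power in Zhang and Chan (2024), where Corollary 1 can be used in place of their Theorems 1 and 2.

## Supplementary Material

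### S.1. Notation and standard tools

We write $|\cdot|_q$ for vector norms and $\|\cdot\|_q$ for $L^q$ norms. Inequalities between vectors, and addition of a scalar to a vector, are coordinatewise. For random vectors in $\mathbb R^d$, let
$$
\varrho(W,Z)=\sup_{a\in\mathbb R^d}|\mathbb P(W\le a)-\mathbb P(Z\le a)|.
$$
Apart from textbook facts, we use two published inequalities.

*Nazarov's inequality* (Nazarov, 2003; Chernozhukov et al., 2017b, Theorem 1). If $Z\in\mathbb R^d$ is centered Gaussian with unit coordinate variances, then for $a\in\mathbb R^d$ and $\delta>0$,
$$
\mathbb P(Z\le a+\delta)-\mathbb P(Z\le a)\le\delta(\sqrt{2\log d}+2).\tag{S.1}
$$

*Davydov's inequality* (Davydov, 1968; Hall and Heyde, 1980, Corollary A.2). If $\xi$ is a function of $(z_i)_{i\le n}$ and $\xi'$ is a function of $(z_i)_{i\ge n+k}$, then
$$
|\operatorname{Cov}(\xi,\xi')|\le8\alpha(k)^{1/2}\|\xi\|_4\|\xi'\|_4.\tag{S.2}
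$$
We set $\alpha(0)=1$ to include $k=0$. The inequality remains true if $\xi$ also depends on randomness independent of the data: replace $\xi$ by its conditional expectation given the data.

### S.2. Reduction to orthants

We may assume that $\mathcal I$ has a nonempty member, since otherwise $\mathcal A\subset\{\emptyset,\mathbb R^p\}$. For nonempty $J\in\mathcal I$, let $\mathbb R^J$ be the space of vectors vanishing outside $J$. By (Moment) and continuity, $|v|_\Xi=(v^\top\Xi v)^{1/2}$ is a norm on $\mathbb R^J$ with $|v|_\Xi\ge b|v|_2$.

Let $\mathcal S_J$ be its unit sphere. By the volume bound, $\mathcal S_J$ contains an $N^{-2}$-net in this norm with at most $(3N^2)^s$ points. List the points of all these nets as $v_1,\dots,v_d$, and put
$$
Ty=(v_1^\top y,\dots,v_d^\top y),\qquad L=5s\log(pN).
$$
There are at most $p^s$ nonempty sets $J$, so $d\le(3pN^2)^s$. Hence
$$
L\ge\max\{1,\log(dN)\},\qquad \operatorname{Var}(v_j^\top G)=1,\qquad |v_j|_1\le\sqrt s/b.\tag{S.3}
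$$

**Lemma 1.** *For every random vector $S\in\mathbb R^p$ and every $A\in\mathcal A$,*
$$
|\mathbb P(S\in A)-\mathbb P(G\in A)|\le2\varrho(TS,TG)+C\sqrt L/N.
$$

*Proof.* Let $P=\{y:Ty\le N\}$. For $y\in P$, the number $\mu=\max_{u\in\mathcal S_J}u^\top y$ satisfies $\mu\le N+N^{-2}\mu$, so $\mu\le2N$. Thus each $u\in\mathcal S_J$ has a net point $v_j$ with
$$
|(u-v_j)^\top y|\le2/N\quad\text{for all }y\in P.\tag{S.4}
$$

Suppose that $A\cap P\ne\emptyset$, and set $h_j=\sup_{y\in A\cap P}v_j^\top y\le N$. We claim that
$$
\{y:Ty\le h-5/N\}\subset A\cap P\subset\{y:Ty\le h\}.\tag{S.5}
$$
The second inclusion holds by definition. A point $y$ in the first set lies in $P$. If $y\notin A$, then $y\notin A_q$ for some $q$. The separation theorem in $\mathbb R^{J_q}$ gives $u\in\mathcal S_{J_q}$ with $u^\top y\ge u^\top y'$ for all $y'\in A_q$. Applying (S.4) to $y$ and to each $y'\in A\cap P$ yields $v_j^\top y\ge h_j-4/N$, a contradiction.

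By (S.5) and (S.1),
$$
|\mathbb P(S\in A\cap P)-\mathbb P(G\in A\cap P)|\le\varrho(TS,TG)+C\sqrt L/N,
$$
and this is trivial if $A\cap P=\emptyset$. For the part of $A$ outside $P$, use
$$
\mathbb P(G\notin P)\le\frac{\mathbb E|TG|_\infty}{N}\le\frac{\sqrt{2\log(2d)}}N,\qquad
\mathbb P(S\notin P)\le\mathbb P(G\notin P)+\varrho(TS,TG).\qquad\square
$$

### S.3. Approximation over orthants

In this section $L\ge\max\{1,\log(dN)\}$, and $Z\in\mathbb R^d$ is centered Gaussian with unit coordinate variances. Fix a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $a\in\mathbb R^d$, define
$$
f(y)=f^a(y)=g\Big(\frac1L\log\sum_{j=1}^de^{y_j-a_j}\Big).
$$
Subscripts on $f$ denote partial derivatives.

**Lemma 2 (Smoothing).** *For every random vector $W\in\mathbb R^d$ and every $\beta>0$,*
$$
\varrho(W,Z)\le\sup_a|\mathbb Ef^a(\beta W)-\mathbb Ef^a(\beta Z)|+CL^{3/2}/\beta.\tag{S.6}
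$$
*Moreover, $\sum_j|f_j|+\sum_{j,k}|f_{jk}|\lesssim1/L$, and there are functions $w_{jkl}\ge0$ such that*
$$
|f_{jkl}|\lesssim w_{jkl},\qquad \sum_{j,k,l}w_{jkl}=6/L,\qquad w_{jkl}(y+y')\le e^{6|y'|_\infty}w_{jkl}(y).\tag{S.7}
$$

*Proof.* Since $\log d\le L$, we have $\mathbb I(y\le a)\le f^a(y)\le\mathbb I(y\le a+2L)$. Together with (S.1), this gives (S.6).

Put $\pi_j(y)=e^{y_j-a_j}/\sum_ke^{y_k-a_k}$. Then $f_j=L^{-1}g'\pi_j$ and $\partial_k\pi_j=\pi_j(\delta_{jk}-\pi_k)$. Also $\sum_j\pi_j=1$ and $\pi_j(y+y')\le e^{2|y'|_\infty}\pi_j(y)$. The product rule now gives the remaining assertions with
$$
w_{jkl}=L^{-1}\pi_j(\pi_k+\delta_{jk})(\pi_l+\delta_{jl}+\delta_{kl}).\qquad\square
$$

Next let $X_1,\dots,X_N\in\mathbb R^d$ be centered and square integrable. Let $(Y_1,\dots,Y_N)$ be a centered Gaussian sequence, independent of the data, with the same joint covariance as $(X_1,\dots,X_N)$.

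Let $S(t)$ interpolate the partial sums $S(i)=X_1+\dots+X_i$ linearly, with $S(t)=0$ for $t\le0$ and $S(t)=S(N)$ for $t\ge N$. Put $R(t)=S(N)-S(t)$, and define $R^Y(t)$ in the same way from the $Y_i$. The corrected interpolation is
$$
H(t)=S(t)+R^Y(t),\qquad
\Phi(t)=\mathbb E\big[f(H(t))+\nabla f(H(t))^\top R(t)\big].
$$

**Lemma 3 (Interpolation identity).** *The function $\Phi$ is continuous, with $\Phi(0)=\mathbb Ef(\sum_iY_i)$ and $\Phi(N)=\mathbb Ef(\sum_iX_i)$. For $t\in(i-1,i)$, $1\le i\le N$, write $H=H(t)$, $R=R(t)$ and $\Gamma_{jk}=\mathbb E[X_{ij}R_k]$. Then*
$$
\Phi'(t)=\sum_{j,k}\operatorname{Cov}\big(f_{jk}(H),X_{ij}R_k\big)-\sum_{j,k,l}\Gamma_{jk}\,\mathbb E[f_{jkl}(H)R_l].\tag{S.8}
$$

*Proof.* The endpoint values hold because $R(0)$ is centered and independent of $H(0)$, while $R(N)=R^Y(N)=0$. Boundedness of $f$ and its derivatives gives continuity and allows differentiation under the expectation. Since $H'=X_i-Y_i$ and $R'=-X_i$, the two terms $\nabla f(H)^\top X_i$ cancel, leaving
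$$
\Phi'(t)=\sum_{j,k}\mathbb E[f_{jk}(H)X_{ij}R_k]-\sum_j\mathbb E\Big[Y_{ij}\Big\{f_j(H)+\sum_lf_{jl}(H)R_l\Big\}\Big].
$$
We have $\mathbb E[Y_{ij}R_k^Y(t)]=\Gamma_{jk}$. Gaussian integration by parts, conditionally on the data, therefore turns the sum being subtracted into
$$
\sum_{j,k}\Gamma_{jk}\,\mathbb E\Big[f_{jk}(H)+\sum_lf_{jkl}(H)R_l\Big].
$$
This proves (S.8). $\square$

**Lemma 4 (Orthant bound).** *Assume (Mixing). Let $x_i\in\mathbb R^d$ be a centered function of $z_i$, with $\mathbb E\exp(|x_{ij}|/D)\le2$ for all $i,j$ and some $D\ge1$. If $W=N^{-1/2}\sum_ix_i$ has the same covariance as $Z$, then*
$$
\varrho(W,Z)\lesssim(D^6L^{7+2/\gamma}/N)^{1/8}.
$$

*Proof.* **Step 1: parameters and moments.** Set
$$
m=\lceil(8L/K_2)^{1/\gamma}\rceil,\qquad
\varepsilon=\Big(\frac{D^6m^2L^7}{N}\Big)^{1/8},\qquad
\beta=\frac{L^{3/2}}{\varepsilon},\qquad
\lambda=\frac{\beta D}{\sqrt N}.
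$$
Since $m\lesssim L^{1/\gamma}$, it suffices to prove $\varrho(W,Z)\lesssim\varepsilon$, and we may assume $\varepsilon\le1/3$. Then
$$
Nm\lambda^3/L=\varepsilon,\qquad m\lambda L=\varepsilon^3/(D^2L)\le1/9.\tag{S.9}
$$
We apply Lemma 3 to $X_i=\beta x_i/\sqrt N$. These vectors satisfy $\mathbb E\exp(|X_{ij}|/\lambda)\le2$, so $\|X_{ij}\|_{12}\lesssim\lambda$. Let $\mathcal E=\{\max_{i,j}|X_{ij}|\le1/m\}$. The choice of $m$ and a union bound give
$$
\alpha(m)\le K_1e^{-8L},\qquad \mathbb P(\mathcal E^c)\le2dNe^{-1/(m\lambda)}\le2e^{-8L}.\tag{S.10}
$$

Fix $t\in(i-1,i)$, and put
$$
U=S(t+m)-S(t),\qquad V=S(t)-S(t-m).
$$
These are sums with weights in $[0,1]$ over the times $i,\dots,i+m$ and $i-m,\dots,i$, respectively. We have
$$
|\Gamma_{jk}|\lesssim\lambda^2,\qquad \|U_j\|_4+\|V_j\|_4\lesssim\lambda\sqrt m.\tag{S.11}
$$
The first bound follows by summing (S.2) over lags. The second is the usual fourth moment computation. For $r_1\le r_2\le r_3\le r_4$, splitting off either the first or the last factor by (S.2) gives
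$$
|\mathbb E[X_{r_1j}X_{r_2j}X_{r_3j}X_{r_4j}]|\lesssim\lambda^4\alpha(r_2-r_1)^{1/4}\alpha(r_4-r_3)^{1/4}.
$$
Over a window of $m+1$ times these bounds sum to $O(m^2\lambda^4)$, since $\sum_k\alpha(k)^{1/4}\lesssim1$.

**Step 2: localization near time $i$.** Let $\xi_{jk}=X_{ij}U_k-\mathbb E[X_{ij}U_k]$. Since $R-U=R(t+m)$ is centered,
$$
\begin{aligned}
\operatorname{Cov}(f_{jk}(H),X_{ij}R_k)
={}&\mathbb E\big[\{f_{jk}(H)-f_{jk}(H-V)\}\xi_{jk}\big]
+\operatorname{Cov}\big(f_{jk}(H-V),\xi_{jk}\big)\\
&+\operatorname{Cov}\big(\{f_{jk}(H)-\mathbb Ef_{jk}(H)\}X_{ij},\,R_k-U_k\big),\\
\mathbb E[f_{jkl}(H)R_l]
={}&\mathbb E[f_{jkl}(H)U_l]+\operatorname{Cov}\big(f_{jkl}(H),R_l-U_l\big).
\end{aligned}
$$
The vector $H-V$ uses data up to time $i-m$, and $\xi_{jk}$ uses data from time $i$ onward. Likewise, $H$ and $X_i$ use data up to time $i$, and $R-U$ uses data from time $i+m$ onward. Thus each of the three covariances on the right spans a gap of $m$.

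The derivatives of $f$ are bounded, $\lambda\le1$, and $U$ and $R-U$ have at most $N$ summands. By (S.2) and (S.10), each of these covariances is therefore $O(Ne^{-4L})$. Substituting in (S.8) and using the mean value theorem, we get
$$
|\Phi'(t)|\lesssim\sum_{j,k,l}\mathbb E[M_{jkl}\zeta_{jkl}]+Nd^3e^{-4L},\tag{S.12}
$$
where
$$
M_{jkl}=\max_{0\le\theta\le1}|f_{jkl}(H-\theta V)|,\qquad
\zeta_{jkl}=|\xi_{jk}V_l|+\lambda^2|U_l|.
$$
Hölder's inequality and (S.11) give $\mathbb E\zeta_{jkl}\lesssim m\lambda^3$. The triangle inequality gives $\|U_j\|_{12}+\|V_j\|_{12}\lesssim m\lambda\le1$, so also $\|\zeta_{jkl}\|_4\lesssim1$.

**Step 3: summation over coordinates.** Let $H^-=S(t-2m)+R^Y(t)$. On $\mathcal E$ we have $|H-\theta V-H^-|_\infty\le2$ for all $\theta\in[0,1]$. Hence (S.7) yields
$$
M_{jkl}\lesssim w_{jkl}(H^-)+\mathbb I(\mathcal E^c).
$$
Now $H^-$ uses data up to time $i-2m$, and $\zeta_{jkl}$ uses data from time $i-m$ onward. Multiply by $\zeta_{jkl}$, and apply (S.2) to the first term and Cauchy–Schwarz to the second. By (S.10),
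$$
\mathbb E[M_{jkl}\zeta_{jkl}]\lesssim m\lambda^3\,\mathbb Ew_{jkl}(H^-)+e^{-4L}.
$$
The $w_{jkl}$ sum to $6/L$. Integrating (S.12) over $[0,N]$ and using (S.9) and $dN\le e^L$, we obtain, uniformly in $a$,
$$
|\mathbb Ef^a(\beta W)-\mathbb Ef^a(\beta Z)|\lesssim\frac{Nm\lambda^3}{L}+N^2d^3e^{-4L}\le\varepsilon+\frac1N\le2\varepsilon.
$$
Since $L^{3/2}/\beta=\varepsilon$, (S.6) completes the proof. $\square$

### S.4. Proofs of the results in Section 2

**Proof of Theorem 1.** Take $x_i=Tz_i$, $Z=TG$ and $D=B_N\sqrt s/\min(b,1)$. By (S.3), convexity and (Subexp),
$$
\mathbb E\exp(|v_j^\top z_i|/D)\le\sum_k\frac{|v_{jk}|}{|v_j|_1}\,\mathbb E\exp(|z_{ik}|/B_N)\le2.
$$
Lemmas 1 and 4 give
$$
\rho_N(\mathcal A)\lesssim(B_N^6s^3L^{7+2/\gamma}/N)^{1/8}+\sqrt L/N.
$$
The first term dominates the second, and $L=5s\log(pN)$. $\square$

**Proof of Theorem 2.** We follow the Gaussian comparison argument of Chernozhukov et al. (2015). Condition on the data, and take $\widehat Z=TS_N^{ez}$ and $Z=TG$ independent. We may assume $\Delta_N>0$. By (S.3), their covariance matrices $\widehat\Sigma$ and $\Sigma$ differ entrywise by at most $s\Delta_N/b^2$.

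For $Z_t=\beta(\sqrt t\,\widehat Z+\sqrt{1-t}\,Z)$ and $0<t<1$, Gaussian integration by parts and Lemma 2 give
$$
\Big|\frac{d}{dt}\mathbb Ef(Z_t)\Big|
=\frac{\beta^2}{2}\Big|\sum_{j,k}(\widehat\Sigma-\Sigma)_{jk}\,\mathbb Ef_{jk}(Z_t)\Big|
\lesssim\frac{\beta^2s\Delta_N}{L}.
$$
Integrate over $t$ and use (S.6) with $\beta^3=L^{5/2}/(s\Delta_N)$. This gives $\varrho(\widehat Z,Z)\lesssim(s\Delta_N)^{1/3}L^{2/3}$, and Lemma 1 finishes the proof. $\square$

**Proof of Corollary 1.** Since $\log(pN)\le(1+1/\tau)\log p$, Theorem 2 gives (2.2). Let $\eta_1,\eta_2$ be the two terms on the right of (2.1), and put $\ell=s\log p\ge\log2$. Theorem 1 gives
$$
\rho_N(\mathcal A)^8\lesssim\frac{B_N^6s^3\ell^{7+2/\gamma}}{N}
\lesssim\frac{(B_Ns)^7\ell^{15/2+2/\gamma}}{N}
=\eta_1^6\eta_2^3\le(\eta_1+\eta_2)^9.
$$
As $\rho_N(\mathcal A)\le1$, we conclude that $\rho_N(\mathcal A)\lesssim\min\{1,(\eta_1+\eta_2)^{9/8}\}\le\eta_1+\eta_2$. $\square$
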